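# Mesa-optimization with contractive forgetting at nearly the cost of linear attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mesa-layer answers each query with the ridge regression fit to its whole context. With forget gates and a regularizer that does not fade, its normal equations change by a full-rank term at every token. The parallel solvers in use then come with a bound of order $\sqrt\kappa$ passes of linear attention, where $\kappa$ bounds the condition number. We show that a polylogarithmic overhead suffices whenever the gates are matrices of norm at most one. If these gates are diagonal plus constant rank, a randomized algorithm evaluates $T\ge d$ tokens of dimension $d$ to accuracy $\varepsilon$ with $\tilde O(Td^{\omega-1})$ work and $\tilde O(1)$ depth. Here $\omega$ is the exponent of matrix multiplication, and the hidden factors are polylogarithmic in $T$, $\kappa$, $1/\varepsilon$ and the inverse failure probability. A polynomial improvement would speed up approximate matrix multiplication. For decoding under arbitrary contractive gates, a deterministic algorithm uses an amortized $O(d^2\log(d\kappa/\varepsilon))$ operations and $O(d)$ gate–vector products per token. Both results hold because forgetting and writing can only increase the inverse Hessian of the dual problem. All bounds count exact real arithmetic.

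---

A linear attention layer is an associative memory trained in context by Hebb's rule [1]. Von Oswald et al. [2] found that Transformers trained to predict synthetic sequences use many layers to approximate a better learner, regularized least squares. They proposed the mesa-layer, which solves that problem directly. This raises a basic question for architecture design: how much more does optimal learning cost than Hebbian learning?

Without forgetting, recursive least squares evaluates the mesa-layer sequentially in $O(d^2)$ operations per token. Current recurrent models, however, rely on data-dependent forget gates, often with one rate per channel [3, 4], and they are trained in parallel over time. The recursion in [2] supports scalar gates only by letting the regularizer decay with the data. MesaNet [5] keeps the regularizer fixed and runs conjugate gradients at each token, with an iteration bound that grows as $\sqrt\kappa$. Gated KalmaNet [6] uses Chebyshev iteration and adapts the regularizer to keep $\kappa$ small. Preconditioned DeltaNet [7] replaces the key covariance by its diagonal. Each approach either pays for ill-conditioning or changes the problem.

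Here we prove that, up to logarithmic factors, neither is necessary. The only condition on the gates is that they never amplify a stored key. They may vary arbitrarily between tokens, be singular, and fail to commute. An isolated ill-conditioned system can require order $d$ matrix–vector products [8], so the saving has to come from sharing work between tokens. We identify the structure that allows this sharing, and show how to exploit it at all positions simultaneously.

## Results

Consider one head with keys $k_t$ and queries $q_t$ in $\mathbb R^d$, and values $v_t$ of dimension at most $d$. Token $t$ also supplies a value gate $\beta_t\in[0,1]$ and a key gate $F_t\in\mathbb R^{d\times d}$. Throughout, we assume that the key gate is a contraction in operator norm:

$$\|F_t\|\le1 .$$

Write $F_{t:s}=F_t\cdots F_{s+1}$ and $\beta_{t:s}=\beta_t\cdots\beta_{s+1}$, with empty products equal to the identity. The *gated mesa-layer* outputs $\Phi_tq_t$, where

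$$\Phi_t=\arg\min_\Phi\ \frac12\sum_{s\le t}\|\beta_{t:s}v_s-\Phi F_{t:s}k_s\|^2+\frac{\|\Phi\|_{\rm F}^2}{2\lambda}.$$

Starting from zero, define

$$G_t=\beta_tG_{t-1}F_t^\top+v_tk_t^\top,\qquad H_t=F_tH_{t-1}F_t^\top+k_tk_t^\top .$$

Gated linear attention outputs $G_tq_t$. By the normal equations, the mesa-layer outputs

$$\Phi_tq_t=\lambda G_tx_t,\qquad x_t=(I+\lambda H_t)^{-1}q_t .$$

Identity gates give the layer of [2]. The choice $F_t=\beta_tI$ gives that of [5], once its input gates and diagonal regularizer are absorbed into the inputs. The per-channel gates of [3] and the diagonal-plus-rank-one gates of [4] are also contractions.

Let $\kappa\ge2$ satisfy $1+\lambda\|H_t\|\le\kappa$ for all $t$. One may always take $\kappa=2+\lambda\sum_t\|k_t\|^2$. To *evaluate the layer to accuracy* $\varepsilon\in(0,\frac12)$ is to return $\hat x_t$ and $\lambda G_t\hat x_t$ with

$$\|\hat x_t-x_t\|\le\varepsilon\|q_t\|\quad\text{for all }t.$$

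Replacing $\varepsilon$ by $\varepsilon/\kappa$ makes this a relative error in $x_t$. Multiplying the keys by $\sqrt\lambda$ reduces the computation of $x_t$ to the case $\lambda=1$, which we assume in all constructions.

### Forgetting increases the dual inverse Hessian

The matrices $I+H_t$ are awkward to track. Even for a diagonal contraction $F$, the matrices $FHF^\top$ and $H$ need not be comparable in the positive semidefinite order $\preceq$. The Gram matrix of the stored keys behaves better, since $X^\top F^\top FX\preceq X^\top X$ for every $X$. We therefore work with the dual regression problem, and compress it periodically to keep it small.

Pad the input so that $d\ge2$ is a power of two and divides $T$. Cut the sequence into chunks of $d$ tokens. Within a chunk, renumber the tokens $1,\dots,d$ and let $H_0$ be the incoming state. For $0\le t\le d$, put

$$Z_t=[\,F_{t:0},\ F_{t:1}k_1,\ \dots,\ F_{t:t}k_t,\ 0,\dots,0\,]\in\mathbb R^{d\times2d}.$$

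Choose a $d\times d$ matrix $S$ with $SS^\top\preceq H_0$, and let $X_t=Z_t\operatorname{diag}(S,I)$. Then

$$X_tX_t^\top=H_t-F_{t:0}(H_0-SS^\top)F_{t:0}^\top\preceq H_t. \tag{1}$$

Let $\Pi_t$ project onto the first $d+t$ coordinates of $\mathbb R^{2d}$. For a *scale* $\nu\in(0,1]$, the dual Hessian and its pseudoinverse are

$$K_t=\Pi_t+\nu X_t^\top X_t,\qquad M_t=K_t^{+}.$$

We have $\Pi_t\preceq K_t\preceq\kappa\Pi_t$, and the Woodbury identity gives

$$(I+\nu X_tX_t^\top)^{-1}q=q-\nu X_tM_tX_t^\top q. \tag{2}$$

**Proposition 1 (Monotone inverse with bounded growth).** *For any keys, any contractive gates and any scale,*

$$M_0\preceq M_1\preceq\dots\preceq M_d .$$

*For every partition of $(0,d]$ into intervals $(a,b]$ with integer endpoints,*

$$\sum_{(a,b]}\operatorname{tr}\big(K_b(M_b-M_a)\big)\le d\,(1+2\log\kappa).$$

All proofs are in *Methods*. The first claim says that $M_t$ is a running sum of positive semidefinite terms, like an ungated Hebbian memory. The second says that these terms have relative trace $O(\log\kappa)$ on average, although each may have rank $d$ or more. This suggests that a few outer products per token can stand in for them.

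### Optimal fast weights can be computed in parallel

To compare the two layers for arbitrary gates, we use linear attention as a subroutine. Observe that

$$Z_t^\top=Z_{t-1}^\top F_t^\top+e_{d+t}k_t^\top .$$

Thus $Z_t^\top$ is the state of gated linear attention with the given keys and key gates, and with one-hot values. A *read* is a product $Z_t^\top z$ or $Z_ty$ at a specified position. The first is the forward output of that layer, and the second is its query gradient. A *batch* is a set of reads, at arbitrary positions, issued together.

*Work* counts operations on real numbers, including square roots, rounding to integers and Gaussian sampling. *Depth* is the length of the longest chain of dependent operations. Let $\omega\ge2$ be any exponent for which $d\times d$ matrices can be multiplied with $O(d^\omega)$ work and $O(\log d)$ depth. The schoolbook method has $\omega=3$. The notation $\tilde O$ hides a fixed power of $\log(T\kappa/(\varepsilon\delta))$.

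**Theorem 1 (Parallel evaluation).** *Let $T\ge d$, let all key gates be contractions, and let $\kappa$ and $\delta\in(0,\frac12)$ be given. A randomized algorithm evaluates the gated mesa-layer to accuracy $\varepsilon$, with probability at least $1-\delta$, at the following cost.*

1. *It accesses the keys and key gates only through $\tilde O(T)$ reads, issued in $\tilde O(1)$ batches. The rest of the computation has work $\tilde O(Td^{\omega-1})$ and depth $\tilde O(1)$.*
2. *If each key gate is given as a diagonal matrix plus a factored matrix of constant rank, the entire computation has work $\tilde O(Td^{\omega-1})$ and depth $\tilde O(1)$.*

*The same bounds hold if each position uses its own regularization parameter $\lambda_t\in(0,\lambda]$.*

In part 2, a chunk of $d$ dense systems, with full-rank differences between them, costs about as much as one matrix product. The table compares methods that keep the regularizer fixed. Fast matrix multiplication is allowed for the parallel ones.

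| Method | Key gates | Work per token | Depth |
|---|---|---|---|
| Recursive least squares [2] | identity | $O(d^2)$ | at least $T$ |
| Eigendecomposition updates [9] | scalar | $\tilde O(d^2)$ | at least $T$ |
| One dense solve per token | any | $\tilde O(d^\omega)$ | $\tilde O(1)$ |
| Conjugate gradients [5] | scalar | $\tilde O(\min\{\sqrt\kappa,d\}\,d^{\omega-1})$ | $\tilde O(\min\{\sqrt\kappa,d\})$ |
| Theorem 1 | contractive, diagonal plus constant rank | $\tilde O(d^{\omega-1})$ | $\tilde O(1)$ |

The algorithm builds a Hebbian memory that approximates every $M_t$. It sends random probes through the increment of $M_t$ over each dyadic interval and stores the outer products of the responses. Proposition 1 limits the number of probes to $\tilde O(d)$ per chunk.

Probing an increment already requires a solver. We break this circle by starting with a very strong regularizer and halving it repeatedly. The memory built at one scale serves as the preconditioner at the next.

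**Proposition 2 (Converse).** *Evaluating the layer to accuracy $\varepsilon$ on $T$ tokens suffices to compute $\lfloor T/(2d)\rfloor$ arbitrary products $VQ$ of $d\times d$ matrices, each with Frobenius error at most $2\varepsilon\|V\|\|Q\|_{\rm F}$. This holds already for $\kappa=2$ and scalar gates in $\{0,1\}$.*

A smaller exponent in part 2 of Theorem 1 would therefore give a faster method for approximate matrix multiplication.

### Decoding takes logarithmically many steps per token on average

During generation, each input depends on the preceding outputs, so the tokens of a chunk cannot be processed together. Monotonicity helps here too: an underestimate of $M_t$ remains an underestimate after any gate.

**Theorem 2 (Sequential evaluation).** *Let all key gates be contractions. A deterministic algorithm with $O(d^2)$ memory evaluates the gated mesa-layer to accuracy $\varepsilon$, returning each output before it receives the next token. For every $T$, it processes the first $T$ tokens with*

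$$O\big(Td^2\log(d\kappa/\varepsilon)\big)$$

*operations and $O(Td)$ products of a gate with a vector. Its solver takes at most $1+\log_{16}(2d\kappa^4/\varepsilon^2)$ iterations per token on average. The inputs may be chosen adaptively, and $\kappa$ need not be known.*

The recurrent form of gated linear attention uses $O(d^2)$ operations and $O(d)$ gate–vector products per token. The overhead for optimal learning is thus a single logarithm.

The algorithm runs the Sherman–Morrison formula in both directions. A forward step records the new key. A reverse step, which in [2] removes a past key during backpropagation, here removes curvature that the gates have erased. The solver's own residual shows which direction to remove.

## Discussion

Least-squares fast weights need no polynomial overhead over Hebbian fast weights under contractive forgetting, either in parallel evaluation or in decoding. Theorem 1 also covers the linear systems of the backward pass, since implicit differentiation uses the same matrices with new right-hand sides [5]. Some restriction on the gates is needed for Proposition 1. Once $H_{t-1}$ is invertible, an unrestricted gate can turn it into any positive definite matrix.

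The closest algorithms are those of [5, 6], which solve each position's system separately. For scalar gates, a nearly quadratic sequential method already follows from rank-one eigendecomposition updates with fast multipole acceleration [9]. That approach relies on the gate preserving the eigenvectors of $H_t$, which per-channel gates do not. Cyclic resetting [10] achieves quadratic cost by making the regularizer vary over time. Inverse maintenance for interior point methods [11] assumes slowly changing weights, whereas our gates may change all channels abruptly.

Several ingredients come from earlier work.

- The monotonicity in Proposition 1 is a dual form of Hansen's inequality [12] for $h\mapsto h/(1+h)$. Its determinant bound parallels the analysis of online row sampling [13].
- Halving a regularizer and sparsifying again at each scale follows Li, Miller and Peng [14] and Kapralov et al. [15]. Sketched preconditioners for a single system are well developed [16].
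- Our representation of gate products is a dyadic version of the compact forms used for the delta rule [17].
- The solver in Theorem 2 is the classical symmetric rank-one quasi-Newton method. Charging slow iterations to a determinant potential appears in [18, 19], and reusing such information across systems in [20, 21].

To our knowledge, the new contributions are the reduction of arbitrary contractive forgetting to a monotone chain with bounded growth, and the construction of preconditioners for that whole chain in polylogarithmic depth.

These are results about arithmetic complexity. We have not analyzed rounding errors or run experiments. The logarithmic factors in Theorem 1 are large: the proof uses $O(L^7+L\log(1/\varepsilon))$ reads per token, where $L=\log(T\kappa/\delta)$. We therefore make no claim about speed at present head sizes. The bound in Theorem 2 is amortized, so individual tokens can be slower.

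## Methods

### Proof of Proposition 1

For $a\le b$ we have $X_b\Pi_a=F_{b:a}X_a$. Since $F_{b:a}$ is a contraction,

$$\Pi_aK_b\Pi_a\preceq K_a .$$

For every $z$,

$$z^\top M_tz=\max_{y\in\operatorname{range}\Pi_t}\big(2z^\top y-y^\top K_ty\big).$$

Passing from $a$ to $b$ enlarges the feasible set and does not lower the objective on the old set. Hence $M_a\preceq M_b$.

Let $\phi_t=\log\det(I+\nu X_t^\top X_t)=\log\det(I+\nu X_tX_t^\top)$. By (1), $0\le\phi_t\le d\log\kappa$. Let $A$ and $A'$ be the leading blocks of order $d+a$ of $K_a$ and $K_b$. Applying $u\ge1+\log u$ to the eigenvalues of $A^{-1}A'$ gives

$$\operatorname{tr}(K_bM_a)=\operatorname{tr}(A^{-1}A')\ge d+a+\log\det A'-\phi_a .$$

In the leading block of order $d+b$ of $K_b$, the Schur complement of $A'$ is at most $\kappa I$. Therefore $\phi_b\le\log\det A'+(b-a)\log\kappa$. Since $\operatorname{tr}(K_bM_b)=d+b$,

$$\operatorname{tr}\big(K_b(M_b-M_a)\big)\le(b-a)(1+\log\kappa)+\phi_a-\phi_b .$$

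Summing over the partition proves the claim. ∎

### From preconditioners to solvers

Fix a chunk and let $m=1+\log_2d$. A *memory at scale $\nu$* is a list of vectors $u_1,\dots,u_n$, together with a mask $\chi_{jt}\in\{0,1\}$, such that $B_t=\sum_j\chi_{jt}u_ju_j^\top$ satisfies

$$\frac{M_t}{64m}\preceq B_t\preceq M_t\qquad(0\le t\le d). \tag{3}$$

If $\nu\le1/\kappa$, then $\Pi_t/2\preceq M_t\preceq\Pi_t$. At all such scales, $B_t=\Pi_t/2$ is a memory with $2d$ vectors.

**Lemma 1.** *Suppose a memory at scale $\nu_0$ is given, and let $K_t$ and $M_t$ refer to a scale $\nu\in[\nu_0,2\nu_0]$. For $\eta\in(0,1)$, start from $y=0$ and take $\lceil128m\log(1/\eta)\rceil$ steps of*

$$y\leftarrow y+\tfrac12B_t(z-K_ty).$$

*The result is $\hat M_tz$, where $\hat M_t$ is symmetric, does not depend on $z$, and satisfies*

$$(1-\eta)M_t\preceq\hat M_t\preceq M_t. \tag{4}$$

*Proof.* Moving from $\nu_0$ to $\nu$ increases $K_t$ by a factor of at most two. So at scale $\nu$ we have $M_t/(128m)\preceq B_t/2\preceq M_t$.

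Work on the range of $\Pi_t$, outside which all these matrices vanish. There, $E=I-\frac12K_t^{1/2}B_tK_t^{1/2}$ has its spectrum in $[0,1-1/(128m)]$. After $j$ steps, $y=M_t^{1/2}(I-E^j)M_t^{1/2}z$, which gives (4). ∎

### From solvers to preconditioners

We use two published concentration bounds. Let $W$ be symmetric with $0\preceq W\preceq I$ and trace $\tau$, so that $\|W\|_{\rm F}\le\sqrt\tau$. Let $\xi\ge1$.

**(A)** [22, Lemma 1] For a standard Gaussian vector $g$, with probability at least $1-2e^{-\xi}$,

$$\tau-2\sqrt{\tau\xi}\le g^\top Wg\le\tau+2\sqrt{\tau\xi}+2\xi .$$

**(B)** [23] There is an absolute constant $C_0$ with the following property. If $\Gamma$ has $n$ independent standard Gaussian columns, then with probability at least $1-2e^{-\xi}$,

$$\Big|\,\|\Gamma^\top Ww\|-\sqrt n\,\|Ww\|\,\Big|\le C_0(\sqrt\tau+\sqrt\xi)\,\|w\|\quad\text{for all }w .$$

Statement (B) is the matrix deviation inequality for the image of the unit ball under $W$. That set has radius at most $1$ and Gaussian width at most $\|W\|_{\rm F}$.

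Fix a scale, and suppose symmetric operators $\hat M_t$ satisfy (4) with $\eta=1/(4d)$. Set $M_{-1}=\hat M_{-1}=0$. Consider the $2d-1$ dyadic subintervals of $(0,d]$ with integer endpoints, together with $(-1,0]$. The binary expansion of $t$ partitions $(-1,t]$ into a set $\mathcal P_t$ of at most $m$ of these intervals. For each interval $J=(a,b]$, define

$$D_J=\hat M_b-(1-\eta)\hat M_a .$$

A *probe* for $J$ is a vector $\psi=\Pi_bg+\sqrt\nu X_b^\top g'$, where $g$ and $g'$ are independent standard Gaussians. Its law is $\mathcal N(0,K_b)$. For all $J$ in parallel:

1. Draw one probe and compute $\zeta_J=\psi^\top D_J\psi$.
2. Set $n_J=\lceil160\,C_0^2m^2(\zeta_J+\xi)\rceil$.
3. Draw $n_J$ fresh probes as the columns of $\Psi_J$, and compute $U_J=D_J\Psi_J/\sqrt{n_J}$.

**Lemma 2.** *With probability at least $1-8de^{-\xi}$, the matrices*

$$B_t=\frac14\sum_{J\in\mathcal P_t}U_JU_J^\top$$

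*satisfy (3), and $\sum_Jn_J=O\big(dm^2(m\log\kappa+\xi)\big)$.*

The constants in (3) do not depend on how the solvers were obtained. Errors therefore do not accumulate from one scale to the next.

*Proof.* **The increments.** By (4) and Proposition 1,

$$0\preceq(1-\eta)(M_b-M_a)\preceq D_J\preceq M_b,\qquad D_J\preceq M_b-M_a+2\eta M_b .$$

Hence $W_J=K_b^{1/2}D_JK_b^{1/2}$ satisfies $0\preceq W_J\preceq I$, and $D_J=M_b^{1/2}W_JM_b^{1/2}$.

Let $\tau_J=\operatorname{tr}W_J$. For $J=(-1,0]$ we have $\tau_J\le d$. For the other intervals, $2\eta(d+b)\le1$ gives $\tau_J\le\operatorname{tr}(K_b(M_b-M_a))+1$. Each of the $m$ dyadic levels partitions $(0,d]$, so Proposition 1 yields

$$\sum_J\tau_J\le3d+md(1+2\log\kappa). \tag{5}$$

The increments nearly telescope:

$$\sum_{J\in\mathcal P_t}D_J=\hat M_t+\eta\sum_{(a,b]\in\mathcal P_t}\hat M_a .$$

Since $m\eta\le1/4$, it follows that

$$\tfrac12M_t\preceq\sum_{J\in\mathcal P_t}D_J\preceq2M_t. \tag{6}$$

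**The number of probes.** The variable $\zeta_J$ has the law of $g^\top W_Jg$. On the event in (A) we have $\tau_J/2-2\xi\le\zeta_J\le2\tau_J+3\xi$, and so

$$\tfrac15(\tau_J+\xi)\le\zeta_J+\xi\le4(\tau_J+\xi).$$

The upper bound and (5) give the stated count. The lower bound gives

$$n_J\ge32C_0^2m^2(\tau_J+\xi)\ge16C_0^2m^2(\sqrt{\tau_J}+\sqrt\xi)^2 .$$

**One interval.** Conditionally on $n_J$, the matrix $\Psi_J$ has the law of $K_b^{1/2}\Gamma$. Thus $U_J^\top$ has the law of $\Gamma^\top W_JM_b^{1/2}/\sqrt{n_J}$. On the event in (B),

$$\Big|\,\|U_J^\top z\|-\|W_JM_b^{1/2}z\|\,\Big|\le\frac{\|M_b^{1/2}z\|}{4m}\quad\text{for all }z. \tag{7}$$

Both events hold for all $2d$ intervals with probability at least $1-8de^{-\xi}$.

**One prefix.** Fix $t$ and $z$. If $z^\top M_tz=0$, then $M_b^{1/2}z=0$ for all $b\le t$, and (7) gives $z^\top B_tz=0$. Otherwise, normalize so that $z^\top M_tz=1$. For $J=(a,b]\in\mathcal P_t$, put

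$$w_J=M_b^{1/2}z,\qquad\alpha_J=\|W_Jw_J\| .$$

Monotonicity gives $\|w_J\|\le1$. Using $W_J^2\preceq W_J$ and the Cauchy–Schwarz inequality,

$$\alpha_J^2\le w_J^\top W_Jw_J=z^\top D_Jz\le\alpha_J .$$

By (6), $\sum_J\alpha_J^2\le2$ and $\sum_J\alpha_J\ge\frac12$. The vector $(\alpha_J)_{J\in\mathcal P_t}$ has at most $m$ entries, so its Euclidean norm lies between $1/(2\sqrt m)$ and $\sqrt2$. By (7), it is within distance $1/(4\sqrt m)$ of the vector $(\|U_J^\top z\|)_{J\in\mathcal P_t}$. Therefore

$$\frac1{16m}\le\sum_{J\in\mathcal P_t}\|U_J^\top z\|^2\le4 ,$$

which is (3). ∎

### Proof of Theorem 1, part 1

**Incoming states.** In every chunk, obtain $Z_d=[P,Y]$ by $2d$ reads. The chunk acts on the states by

$$H\mapsto PHP^\top+YY^\top,\qquad G\mapsto\beta_{d:0}GP^\top+[\beta_{d:1}v_1,\dots,\beta_{d:d}v_d]\,Y^\top .$$

Maps of the forms $H\mapsto PHP^\top+N$ and $G\mapsto\beta GP^\top+N$ are closed under composition, and one composition takes $O(1)$ matrix products. A parallel prefix scan gives all incoming states with $O(T/d)$ products in $O(\log T)$ rounds. From now on the chunks are processed simultaneously and independently.

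**The factor $S$.** Run the Newton–Schulz iteration

$$R_0=\kappa^{-1/2}I,\qquad R_{j+1}=\tfrac12R_j(3I-H_0R_j^2).$$

Every $R_j$ is a polynomial in $H_0$. On an eigenvector of $H_0$ with eigenvalue $h$, let $u_j$ be the eigenvalue of $H_0R_j^2$. Then $u_0=h/\kappa\in[0,1]$ and

$$1-u_{j+1}=(1-u_j)^2(4-u_j)/4 .$$

Hence $0\le h(1-u_j)\le h(1-h/\kappa)^{2^j}\le\kappa2^{-j}$. For $j=\lceil\log_2(2\kappa/\varepsilon)\rceil$, the matrix $S=H_0R_j$ therefore satisfies

$$0\preceq H_0-SS^\top\preceq\tfrac\varepsilon2I. \tag{8}$$

**The memories.** Let $j_*=\lceil\log_2\kappa\rceil$ and $\xi=\log(8Tj_*/\delta)$. Start with the memory $\Pi_t/2$ at scale $2^{-j_*}$. Given a memory at scale $\nu/2$, Lemma 1 with $\eta=1/(4d)$ supplies solvers at scale $\nu$. Lemma 2, with fresh randomness, turns these into a memory at scale $\nu$. Continue until $\nu=1$.

We abort if a probe count exceeds the bound in Lemma 2. Each stage succeeds with probability at least $1-8de^{-\xi}$, conditionally on successful earlier stages. The total failure probability is thus at most $(T/d)\,j_*\cdot8de^{-\xi}=\delta$.

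**The queries.** At position $t$, take $\nu=\lambda_t/\lambda$, which equals $1$ for a fixed regularizer. We have a memory at a scale between $\nu/2$ and $\nu$. (If $\nu<2^{-j_*}$, use $\Pi_t/2$.) Apply Lemma 1 with $\eta=\varepsilon/2$ and set

$$\hat x_t=q_t-\nu X_t\hat M_tX_t^\top q_t .$$

By (4) and (2),

$$0\preceq\nu X_t(M_t-\hat M_t)X_t^\top\preceq\tfrac\varepsilon2\,\nu X_tM_tX_t^\top\preceq\tfrac\varepsilon2I .$$

By (1), (8) and the resolvent identity,

$$\|(I+\nu X_tX_t^\top)^{-1}-(I+\nu H_t)^{-1}\|\le\|H_t-X_tX_t^\top\|\le\varepsilon/2 .$$

Together these give $\|\hat x_t-x_t\|\le\varepsilon\|q_t\|$. Finally,

$$G_t\hat x_t=[G_0,v_1,\dots,v_d]\,\operatorname{diag}(\beta_{t:0}I,\beta_{t:1},\dots,\beta_{t:t},0,\dots,0)\,Z_t^\top\hat x_t .$$

For a whole chunk, this takes one batch of reads, an entrywise scaling and $O(1)$ matrix products. The scaling factors come from $d$ prefix products of scalars.

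**The cost.** With $L=\log(T\kappa/\delta)$, each memory has $n=O(dL^4)$ vectors. One step of Lemma 1 uses two reads per vector, multiplications by $S$ and $S^\top$, and a multiplication by $B_t$.

Suppose $p$ vectors, at arbitrary positions in a chunk, form the columns of $R$. Let $U$ hold the stored vectors. All multiplications by the respective $B_t$ are then given by

$$U\big(\chi\odot(U^\top R)\big),$$

where each column of $\chi$ is the mask for the corresponding position. This takes $O((1+n/d)(1+p/d))$ products of $d\times d$ matrices.

There are $O(L)$ scales. Each uses $O(L^2)$ consecutive steps on $O(dL^4)$ vectors per chunk, with storage for the probes allocated by a prefix sum. The queries use $O(L\log(1/\varepsilon))$ steps on $d$ vectors, grouped by scale.

In total there are $O(L^7+L\log(1/\varepsilon))$ reads per token, in $\tilde O(1)$ batches. The remaining work is $\tilde O(d^\omega)$ per chunk, at depth $\tilde O(1)$. ∎

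### Proof of Theorem 1, part 2

It suffices to perform a batch of $p$ reads in one chunk with $\tilde O((1+p/d)d^\omega)$ work and $\tilde O(1)$ depth. Let $r$ be the constant rank. For each dyadic interval $J=(a,b]\subseteq(0,d]$ we store

$$F_J:=F_{b:a}=E_J+A_JC_J^\top,\qquad Y_J=[F_{b:s}k_s]_{s\in J},$$

where $E_J$ is diagonal and $A_J$, $C_J$ have $r|J|$ columns.

On one dyadic level, the concatenations of all $A_J$, of all $C_J$ and of all $Y_J$ each have $O(d)$ columns. Suppose each of $p$ vectors is to be multiplied by its own $F_J$, $Y_J$ or their transpose, all from this level. Multiply by the concatenations, masking the coordinates that belong to other intervals. This costs $O(1+p/d)$ matrix products, plus $O(pd)$ operations for the masks and diagonal parts.

For intervals of length one, the representations are part of the input. If $J$ has earlier half $1$ and later half $2$, then

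$$E_J=E_{(2)}E_{(1)},\qquad A_J=[F_{(2)}A_{(1)},\,A_{(2)}],$$

$$C_J=[C_{(1)},\,E_{(1)}C_{(2)}],\qquad Y_J=[F_{(2)}Y_{(1)},\,Y_{(2)}].$$

Each level is thus built from the previous one by a batch of $O(d)$ such multiplications.

To compute $Z_ty$, let $z$ consist of the first $d$ coordinates of $y$. Go through the binary decomposition of $(0,t]$ from left to right, applying

$$z\leftarrow F_Jz+Y_J(y_{d+s})_{s\in J}.$$

The intervals appear in decreasing order of length, so all $p$ reads can proceed together, one level at a time. Transposing these steps and reversing their order computes $Z_t^\top z$. There are $m$ levels, which gives the required bounds. ∎

### Proof of Proposition 2

Take $\lambda=1$ and assign $2d$ tokens to each product. The first of these tokens has zero gates, and the others have identity gates. The first $d$ keys are $e_1,\dots,e_d$, with the columns of $V$ as values. The last $d$ keys are zero, with the columns of $Q$ as queries.

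Throughout, $\|H_t\|\le1$. At the last $d$ positions, $H_t=I$ and $G_t=V$, so the exact outputs are the columns of $VQ/2$. Each computed output has error at most $\varepsilon\|V\|\|q_t\|$. Doubling the outputs proves the claim. ∎

### Proof of Theorem 2

Take $\nu=1$ and drop the unused coordinates. We store $G_t$, the matrix $X=X_t$, and a positive definite matrix $B$. With $K=I+X^\top X$ and $\tilde K=B^{-1}$, we maintain the invariant

$$XX^\top=H_t,\qquad\tilde K\succeq K,\qquad\tilde K_{ii}\le\kappa\ \text{ for all }i. \tag{9}$$

It implies $\det\tilde K\ge1$ and $\|\tilde K\|\le2d\kappa$.

**Starting a chunk.** Initially $X=0$ and $B=I$. At each later chunk boundary, replace $X$ by a $d\times d$ Cholesky factor of $XX^\top$, and set $B=(I+X^\top X)^{-1}$. This costs $O(d^3)$ operations once every $d$ tokens, and (9) holds afterwards.

The new value of $\det\tilde K$ is $\det(I+H_t)$, which equals the old value of $\det K$. So this step does not increase $\det\tilde K$.

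**Receiving a token.** Update $G_t$ and replace $X$ by $F_tX$, using $O(d)$ gate–vector products. This can only decrease $K$. Put $b=X^\top k_t$ and $c=1+\|k_t\|^2\le\kappa$. Then append $k_t$ to $X$ and set

$$B\leftarrow\begin{pmatrix}B&0\\0&0\end{pmatrix}+\frac{ww^\top}{c-b^\top Bb},\qquad w=\begin{pmatrix}-Bb\\1\end{pmatrix}.$$

By block inversion, $\tilde K$ receives the same last row $(b^\top,c)$ as $K$. The bordered $\tilde K$ dominates the new $K\succ0$, so the denominator is positive and (9) holds. The determinant of $\tilde K$ is multiplied by $c-b^\top Bb\le\kappa$.

**Answering a query.** Start from $y=0$ and $r=X^\top q_t$. While $\|r\|>\varepsilon\|q_t\|$, perform

$$p=Br,\qquad y\leftarrow y+p,\qquad r'=r-Kp,$$

$$B\leftarrow B+\frac{Br'r'^\top B}{p^\top r'-r'^\top Br'},\qquad r\leftarrow r',$$

omitting the update of $B$ if $r'=0$. Each iteration costs $O(d^2)$, since $Kp=p+X^\top(Xp)$.

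Return $\hat x_t=q_t-Xy$. We always have $r=X^\top q_t-Ky$. At termination, (2) therefore gives

$$\|\hat x_t-x_t\|^2=\|XK^{-1}r\|^2\le r^\top K^{-1}r\le\varepsilon^2\|q_t\|^2 .$$

**One iteration.** Suppose $r'\ne0$, and mark updated matrices with a prime. Put

$$N=I-B^{1/2}KB^{1/2},\qquad z=B^{1/2}r .$$

Then $0\preceq N\prec I$ and $B^{1/2}r'=Nz$. The denominator in the update is $z^\top(N-N^2)z>0$, and

$$\rho=\frac{\|Nz\|^2}{z^\top Nz}\in(0,1).$$

The Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$B^{1/2}\tilde K'B^{1/2}=I-\frac{Nzz^\top N}{z^\top Nz}\succeq I-N .$$

Thus $K\preceq\tilde K'\preceq\tilde K$, which preserves (9). The same formula shows that $\det\tilde K'=(1-\rho)\det\tilde K$.

Since $z^\top Nz\le\|z\|\|Nz\|$, we have $\|Nz\|\le\rho\|z\|$. Consequently,

$$r'^\top B'r'=\frac{\|Nz\|^2}{1-\rho}\le\frac{\rho^2}{1-\rho}\,r^\top Br .$$

The potential $(r^\top Br)(\det\tilde K)^3$ is therefore multiplied by at most $\rho^2(1-\rho)^2\le1/16$.

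**Amortization.** Suppose token $t$ takes $j_t\ge1$ iterations, during which $\log\det\tilde K$ falls by $\Delta_t$. At the start, $r^\top Br\le r^\top K^{-1}r\le\|q_t\|^2$. Before the last iteration, $r^\top Br>\varepsilon^2\|q_t\|^2/(2d\kappa)$. Applying the potential bound to the first $j_t-1$ iterations gives

$$j_t\le1+\frac{\log(2d\kappa/\varepsilon^2)+3\Delta_t}{\log16}.$$

This also holds when $j_t=0$.

The quantity $\log\det\tilde K$ starts at zero and is never negative. It rises only when a key is appended, and then by at most $\log\kappa$. Hence $\sum_{t\le T}\Delta_t\le T\log\kappa$, and

$$\frac1T\sum_{t\le T}j_t\le1+\log_{16}\frac{2d\kappa^4}{\varepsilon^2}.$$

The algorithm is deterministic and never uses $\kappa$. The bounds hold for every input sequence, including adaptively chosen ones. ∎
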